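# Extremum Seeking Control for Wave-PDE Actuation on Smooth Convex Domains: In Dimensions Two to Five, Only Balls Admit a Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies extremum seeking control (ESC) of a quadratic map whose input is the spatial integral of a wave equation in $\mathbb R^n$. One scalar actuator moves the whole boundary. We first give a controller, using the map output and the velocity of the map input, that converges semi-globally on every smooth bounded domain and exponentially on balls. We then prove that, among smooth convex domains with $2\le n\le5$, only balls admit any convergence rate valid for all finite-energy initial states. The obstruction applies to every controller, even one that knows the map and the full state. For $n\ge6$, the same holds under a curvature pinching condition. Ray propagation reduces the problem to bodies of constant width. On these, we compute the splitting of the resonant frequencies and show that its absence forces a lower bound on the scalar curvature of an auxiliary metric. Only the ball satisfies that bound.

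**Keywords:** Extremum seeking; boundary control; distributed wave models; convergence rates; constant width; scalar curvature.

## 1. Introduction

Extremum seeking control optimizes an unknown map in real time by probing its input and demodulating its output. The stability theory of [1] has been extended to actuators governed by delays and partial differential equations (PDEs) [2]. Recent work treats distributed diffusion [3], unbiased convergence [4] and Euler–Bernoulli beams [5].

Muchave, Coutinho, Oliveira and Krstić [6] introduced ESC for a wave PDE with distributed effects, in which the map is driven by the integral of the displacement of a string. They design a probing signal for frequencies $\omega\ne k\pi/D$, where $D$ is the length, and a compensator aimed at exponential convergence. Integral outputs are equally natural for membranes and cavities. It is therefore of interest to know on which domains exponential convergence can be achieved.

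The closest earlier results concern Dirichlet eigenfunctions with nonzero mean, which are the modes that a uniform boundary input excites. Chitour, Coron and Garavello [7] proved that such inputs cannot connect steady states of the heat equation on a generic domain. Boulard [8] proved that the means are generically nonzero. Steinerberger and Venkatraman [9] bounded the number of these modes from below and asked whether its minimal growth characterizes balls and annuli. Berenstein and Yang [10] characterized balls by an overdetermined eigenvalue problem with infinitely many solutions. None of these results decides which shapes admit exponentially convergent ESC.

We answer this question for smooth convex domains in dimensions $2\le n\le5$.

- On every smooth bounded domain, a design built on the damping term of [6] converges semi-globally for quadratic maps. On a ball it converges exponentially (Theorem 1).
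- On every other smooth convex domain in these dimensions, no controller achieves a rate, however slow, for all nearby finite-energy initial states (Theorem 2).

The difficult domains are the bodies of constant width. In them, every ray launched normally from the boundary is periodic, just as in a ball, so geometric optics gives no obstruction. We pass to the next order, where the frequencies form clusters governed by an elliptic operator on the sphere, in the spirit of Weinstein [11]. In the plane an ODE argument then suffices. For $n\ge3$, the main new step is an identity that relates this operator to a scalar curvature. It allows us to apply the Gauss–Bonnet theorem for $n=3$ and Llarull's comparison argument [12] for $n=4,5$. For $n\ge6$ we prove that constant width is necessary, but we obtain the ball only under a pinching condition.

Section 2 formulates the problem, and Section 3 presents the controller. Section 4 contains the two theorems, and Section 5 proves the geometric part of the second. Sections 6 and 7 give examples and conclusions.

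**Preliminaries:** Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$. Constants $C$ may change from line to line. We write $\|f\|_{\rho,t}^2=\int_0^te^{2\rho\tau}f(\tau)^2d\tau$. We use Ingham's theorem [13]: exponentials whose real frequencies are $\delta$-separated form a Riesz sequence in $L^2$ of any interval of length $T>2\pi/\delta$, with bounds depending only on $\delta$ and $T$.

## 2. Extremum Seeking Control Formulation

### 2.1 Static Map with Multidimensional Wave-PDE Actuation

The measured output is $y=Q(\Theta)$, where

$$
\Theta(t)=\int_\Omega\alpha(x,t)\,dx,\qquad \partial_{tt}\alpha=\Delta\alpha,\qquad \alpha|_{\partial\Omega}=\theta(t). \tag{1}
$$

The model of [6] corresponds to even solutions on $(-D,D)$. We scale space and time so that $|\Omega|=1$.

**Assumption 1.** The map is $Q(\Theta)=y^*+\frac H2(\Theta-\Theta^*)^2$, with unknown $y^*$, $\Theta^*$ and $H<0$.

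In each Dirichlet eigenspace, choose an orthonormal basis with at most one element of nonzero mean. Denote these elements by $\phi_k$, so that

$$
-\Delta\phi_k=\omega_k^2\phi_k,\qquad m_k=\int_\Omega\phi_k>0,\qquad 0<\omega_1<\omega_2<\cdots .
$$

We call the $\omega_k$ the *visible frequencies*. There are infinitely many, because $1=\sum m_k\phi_k$ and each $\phi_k$ vanishes on $\partial\Omega$. The remaining modes are neither driven by $\theta$ nor seen in $\Theta$, so we omit them from the state.

Put $\alpha_k=\langle\alpha,\phi_k\rangle$, $z_k=\alpha_k+i\dot\alpha_k/\omega_k$ and $b_k=\omega_km_k$. Then

$$
\dot z_k=-i\omega_kz_k+ib_k\theta,\qquad \Theta=\sum m_k\operatorname{Re}z_k,\qquad \frac d{dt}\|z\|^2=2\theta\dot\Theta. \tag{2}
$$

The finite-energy states are $z\in\ell^2$, whose norm is the $L^2\times H^{-1}$ norm of the visible part of $(\alpha,\partial_t\alpha)$. The rest state for $\theta\equiv1$ is $m=(m_k)$. The transfer function is

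$$
\mathcal G(s)=\sum_k\frac{b_k^2}{s^2+\omega_k^2}.
$$

We use the following well-posedness theorem [14,15]. For initial data in $L^2\times H^{-1}$ and Dirichlet data in $L^2((0,T)\times\partial\Omega)$, the solution is continuous in $L^2\times H^{-1}$. Both the solution and the output $\partial_\nu\Delta^{-1}\partial_t\alpha\in L^2((0,T)\times\partial\Omega)$ depend boundedly on the data. The boundary integral of this output is $\dot\Theta$. Hence (2) is well posed with input $\theta\in L^2_{\rm loc}$ and output $\dot\Theta$.

For $p\in L^2(\partial\Omega)$, set $b_k(p)=-\omega_k^{-1}\int_{\partial\Omega}p\,\partial_\nu\phi_k$, so that $b_k(1)=b_k$. Applying the theorem to the data $p(x)e^{-i\lambda t}$ on $0<t<1$ gives

$$
\sum_{|\omega_k-\lambda|\le1}|b_k(p)|^2\le C\|p\|_{L^2(\partial\Omega)}^2\qquad\text{for all }\lambda\in\mathbb R. \tag{3}
$$

### 2.2 Demodulation Signal

Fix $a,\omega>0$ and let $\Pi=2\pi/\omega$. Following the moving-average idea of [16], we set $\hat G(t)=0$ for $t<\Pi$ and

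$$
\hat G(t)=\frac1\Pi\int_{t-\Pi}^t\frac2a\sin(\omega\tau)\,y(\tau)\,d\tau\qquad\text{for }t\ge\Pi. \tag{4}
$$

### 2.3 Trajectory Generation

**Lemma 1.** *Suppose that*

$$
\mathcal G(i\omega)\ne0, \tag{5}
$$

*where a pole is allowed. Then (1) has a $\Pi$-periodic solution $\beta$, with boundary value $S(t)$, such that $\int_\Omega\beta=a\sin\omega t$.*

**Proof.** If $\omega=\omega_k$, take $S=0$ and $\beta=(a/m_k)\phi_k\sin\omega t$. Otherwise take

$$
S(t)=\frac{a\sin\omega t}{\mathcal G(i\omega)},\qquad \beta=S(t)\sum_k\frac{\omega_k^2m_k}{\omega_k^2-\omega^2}\phi_k .
$$

Substitution into (2) verifies both cases. $\square$

The function $\mathcal G(i\omega)$ is positive on $[0,\omega_1)$ and increases between its poles. Thus (5) excludes exactly one frequency in each interval $(\omega_k,\omega_{k+1})$. For a string, it is the condition $\omega\ne k\pi/D$ of [6].

### 2.4 Estimation Errors and Control Objective

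Let $\hat\theta$ be the estimate of $\Theta^*$, and let $z_\beta$ be the state of $\beta$. Define

$$
\tilde\theta=\hat\theta-\Theta^*,\qquad \vartheta=\Theta-\Theta^*-a\sin\omega t,\qquad \tilde z=z-z_\beta-\Theta^*m .
$$

Then $\tilde z$ solves (2) with input $\theta-S-\Theta^*$ and output $\vartheta$. The objective is to drive these errors to zero, if possible at a guaranteed rate.

**Definition 1.** The domain *admits a convergence rate* if there is a positive function $\varrho(t)\to0$ such that, for every $z(0)\in\ell^2$, some input in (2) gives

$$
\int_t^\infty(\theta^2+\dot\Theta^2)\,d\tau=O(\varrho(t)).
$$

The input and the implied constant may depend on $z(0)$ in any way.

This property is necessary for every ESC design with a rate. Indeed, suppose that a controller makes $(\theta,\dot\Theta)$ approach a common trajectory, with rate $\varrho$ in this sense, from all plant states in an open set. Subtracting two solutions and rescaling gives the property in Definition 1.

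## 3. Boundary Control and Closed-Loop System

### 3.1 Control Law

With gains $c_0,K>0$, we use

$$
\theta=\hat\theta+S-c_0\big(\dot\Theta-a\omega\cos\omega t\big),\qquad \dot{\hat\theta}=K\hat G. \tag{6}
$$

The term in $c_0$ is the time integral of the damping term of [6]. The measurements are $y$ and $\dot\Theta$. The error $\tilde z$ is driven by $\tilde\theta-c_0\dot\vartheta$.

### 3.2 The Damped Wave PDE

**Lemma 2.** *The feedback $\theta=r-c_0\dot\Theta$ in (2) is well posed. If $r\in L^2(0,\infty)$, then $z(t)\to0$. If $r\in H^1_{\rm loc}$, then for all $t>0$,*

$$
\|\Theta-r\|_{\rho,t}+\|\dot\Theta\|_{\rho,t}\le C\big(\|z(0)\|+|r(0)|+\|\dot r\|_{\rho,t}\big) \tag{7}
$$

*with $\rho=0$. If $\Omega$ is a ball, (7) holds uniformly for $\rho\in[0,\rho_0]$, for some $\rho_0>0$.*

**Proof.** For $\operatorname{Re}s>0$ we have $\operatorname{Re}(s\mathcal G)>0$. Hence $(1+c_0s\mathcal G)^{-1}$ is bounded there, and the feedback is well posed [17]. By (2),

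$$
\frac d{dt}\|z\|^2\le \frac{r^2}{c_0}-c_0\dot\Theta^2. \tag{8}
$$

For $r=0$ we obtain a contraction semigroup. Its resolvent is a rank-one perturbation of the undamped resolvent, so it is compact. A periodic solution has $\dot\Theta=0$ by (8), and therefore $\theta=0$. It then vanishes, because the $\omega_k$ are distinct and $b_k\ne0$. Thus the spectrum misses the imaginary axis, and the semigroup is strongly stable [18].

For $r\in L^2$, split $r$ at a time $T$. Strong stability and (8) give $\limsup\|z\|^2\le c_0^{-1}\int_T^\infty r^2$. Letting $T\to\infty$ shows that $z\to0$.

Let $f_x$ be the output $\Theta$ of the damped loop with $r=0$ and initial state $x$. Put $x_0=z(0)-r(0)m$. Variation of constants for $z-rm$, with $f_m(0)=1$, gives

$$
\Theta-r=f_{x_0}-f_m*\dot r,\qquad \dot\Theta=\dot f_{x_0}-\dot f_m*\dot r. \tag{9}
$$

By (8), $\|\dot f_x\|_{L^2}\le C\|x\|$. The Laplace transform of $f_x$ is bounded by $C\|x\|$ near $s=0$, which lies in the resolvent set. These two facts give $\|f_x\|_{L^2}\le C\|x\|$. The transform of $\dot f_m$ is $-\mathcal G/(1+c_0s\mathcal G)$, of modulus at most $1/(c_0|s|)$. The transforms of $f_m$ and $\dot f_m$ are therefore bounded on the right half-plane, which proves (7) for $\rho=0$.

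On a ball of radius $D$, the visible modes are the radial ones. The numbers $D\omega_k$ are the positive zeros of $J_{n/2-1}$ and are uniformly separated. Rellich's identity gives $b_k^2=2|\partial\Omega|/D$. By Ingham's theorem, for some $T$, the undamped output $\dot\Theta$ from $x$ has $L^2(0,T)$ norm at least $\|x\|/C$.

This output differs from $\dot f_x$ by the response to the input $-c_0\dot f_x$. Hence $\|x\|\le C\|\dot f_x\|_{L^2(0,T)}$, and (8) gives exponential decay. For small $\rho$, the functions $e^{\rho t}f_x$ and $e^{\rho t}\dot f_x$ then have norms at most $C\|x\|$ in $L^1\cap L^2$. Now (9) gives (7). $\square$

Taking $r=\theta+c_0\dot\Theta$ and using (2), we see that every solution with $\theta,\dot\Theta\in L^2(0,\infty)$ satisfies

$$
\|z(t)\|^2\le\int_t^\infty(\theta^2+\dot\Theta^2)\,d\tau. \tag{10}
$$

## 4. Stability and Convergence Analysis

**Theorem 1.** *Let Assumption 1 and (5) hold. For every $\bar\varepsilon>0$ there is $\bar K>0$ with the following property. If $0<K<\bar K$ and $\varepsilon_0:=|\tilde\theta(0)|+\|\tilde z(0)\|\le\bar\varepsilon$, then (1), (4), (6) has a unique global solution, and*

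$$
\tilde\theta(t)^2+\|\tilde z(t)\|^2+\int_t^\infty(\tilde\theta^2+\dot\vartheta^2)\,d\tau\le Ce^{-2\rho t}\varepsilon_0^2 \tag{11}
$$

*with $\rho=0$. The left side tends to zero, so that*

$$
\limsup_{t\to\infty}|\Theta-\Theta^*|=a,\qquad \limsup_{t\to\infty}|y-y^*|=|H|a^2/2 .
$$

*If $\Omega$ is a ball, (11) holds with some $\rho>0$.*

**Proof.** The map $\hat\theta\mapsto\Theta$ is causal, affine and continuous in the supremum norm on bounded intervals. A contraction argument gives a unique solution, which continues as long as $\vartheta$ stays bounded.

Put $\gamma=-KH$. By (4), $\dot{\tilde\theta}=-\gamma(\tilde\theta+\sigma)$. Here $\sigma=-\tilde\theta(0)$ for $t<\Pi$, and afterwards

$$
\sigma(t)=\vartheta(t)-\tilde\theta(t)+\frac1\Pi\int_{t-\Pi}^t\Big[2\sin^2(\omega\tau)\big(\vartheta(\tau)-\vartheta(t)\big)+\frac{\sin\omega\tau}a\big(\vartheta(\tau)^2-\vartheta(t)^2\big)\Big]d\tau .
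$$

Take $\rho=\min\{\rho_0,\gamma/2\}$ on a ball and $\rho=0$ otherwise. If $|\vartheta|\le B$ on $[0,t]$, then (7) gives

$$
\|\sigma\|_{\rho,t}\le C(1+B)\big(\varepsilon_0+\|\dot{\tilde\theta}\|_{\rho,t}\big),
$$

with $C$ independent of $B$ and $\gamma$. The scalar equation for $\tilde\theta$ gives

$$
\begin{aligned}
\|\tilde\theta\|_{\rho,t}&\le\gamma^{-1/2}\varepsilon_0+2\|\sigma\|_{\rho,t},\\
\|\dot{\tilde\theta}\|_{\rho,t}&\le\gamma^{1/2}\varepsilon_0+3\gamma\|\sigma\|_{\rho,t},\\
e^{\rho t}|\tilde\theta(t)|&\le\varepsilon_0+\gamma^{1/2}\|\sigma\|_{\rho,t}.
\end{aligned}
$$

For $\gamma$ small in terms of $B$, it follows that $\|\dot{\tilde\theta}\|_{\rho,t}\le\varepsilon_0$ and $e^{\rho t}|\tilde\theta(t)|\le2\varepsilon_0$.

By (7), the $H^1(0,t)$ norm of $\vartheta-\tilde\theta$ is then at most $C\varepsilon_0$, as is its initial value. Hence $|\vartheta|\le C_1\varepsilon_0$, with $C_1$ independent of $B$ and $\gamma$. Choose $B=C_1\bar\varepsilon+1$. By continuity, the estimates hold for all $t$.

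Applying (10) to the error system proves (11). Its left side tends to zero because $\tilde\theta\in H^1(0,\infty)$ and $\dot\vartheta\in L^2(0,\infty)$. $\square$

The main result shows that the distinction between balls and other domains is independent of the controller.

**Theorem 2.** *Let $\Omega\subset\mathbb R^n$ be smooth, bounded and convex. Suppose that $2\le n\le5$, or that $n\ge6$ and the principal curvatures at each boundary point satisfy*

$$
\kappa_{\max}\le\frac{n+1}{n-3}\,\kappa_{\min}. \tag{12}
$$

*Then the following are equivalent.*

*(a) $\Omega$ is a ball.*

*(b) Under Assumption 1, for some choice of the parameters in (6), estimate (11) holds with some $\rho>0$ for all sufficiently small initial errors.*

*(c) $\Omega$ admits a convergence rate.*

*(d) $\inf_k(\omega_{k+1}-\omega_k)>0$.*

*In every dimension, and without (12), each of (b), (c), (d) implies that $\Omega$ has constant width.*

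**Proof.** Theorem 1 gives (a)$\Rightarrow$(b). Rescaling solutions of the error system gives (b)$\Rightarrow$(c). Section 5 proves (d)$\Rightarrow$(a) and the last assertion. It remains to prove (c)$\Rightarrow$(d).

Let $\mathcal F_N$ be the set of states from which some input with $\|\theta\|_{L^2(0,\infty)}\le N$ gives $\|z(t)\|^2\le N\varrho(t)$ for all $t\ge N$. These sets are convex and symmetric, and they are closed by weak compactness of the inputs. By (c) and (10), they cover $\ell^2$. By Baire's theorem, one of them contains a ball about the origin. Hence there are $C$ and $T$ such that every unit state can be steered to $\|z(T)\|\le\frac12$ with $\|\theta\|_{L^2}\le C$.

Fix $k$ and put

$$
\zeta(t)=\frac{b_{k+1}e^{i\omega_kt}z_k-b_ke^{i\omega_{k+1}t}z_{k+1}}{(b_k^2+b_{k+1}^2)^{1/2}} .
$$

Then $|\zeta|\le\|z\|$, and (2) gives $|\dot\zeta|\le b_k(\omega_{k+1}-\omega_k)\,t\,|\theta|$. Starting from a unit state with $\zeta(0)=1$, we obtain

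$$
\tfrac12\le C\,T^{3/2}\,b_k\,(\omega_{k+1}-\omega_k).
$$

The $b_k$ are bounded by (3), so (d) follows. $\square$

## 5. Geometric Analysis of the Frequency Gap

Throughout this section, $\Omega$ is convex and satisfies (d). The normalization $|\Omega|=1$ is no longer needed.

### 5.1 Reduction to Constant Width

**Lemma 3.** *The domain $\Omega$ has constant width and positive principal curvatures.*

**Proof.** Choose $\delta>0$ such that $\{\pm\omega_k\}\cup\{\lambda\}$ is $\delta$-separated whenever $\lambda$ is the midpoint of two consecutive visible frequencies. Fix $T_1>2\pi/\delta$ and put $T=T_1+2$. A *normal ray* is a unit-speed billiard trajectory leaving $\partial\Omega$ along the inner normal. By convexity, its reflections are transversal.

*Step 1: every normal ray with finitely many reflections in $(0,T]$ meets the boundary normally during that time.*

Suppose that one does not. Then neither do the normal rays from a neighborhood of its initial point. Take a smooth real $p$ supported in that neighborhood, with $\int_{\partial\Omega}p=1$. Let $v$ solve the wave equation with zero past and boundary value $p(x)\mathbf 1_{t\ge0}$. For $t\ge0$,

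$$
P(t):=\int_\Omega v\,dx=\sum_k\frac{b_kb_k(p)}{\omega_k^2}(1-\cos\omega_kt).
$$

For small $t$ we have the progressing wave expansion

$$
v=\sum_{j=0}^3p_j(x)\big(t-\operatorname{dist}(x,\partial\Omega)\big)_+^j+v_1 .
$$

The smooth coefficients solve the transport equations, with $p_0=p$ and $p_j=0$ for $j\geq1$ on $\partial\Omega$. The remainder $v_1$ is $C^2$ in time with values in $L^2(\Omega)$, and it vanishes for $t\le0$. Thus $P$ is $C^2$ up to $t=0^+$, with $P'(0^+)=1$.

By propagation of singularities at transversal reflections [19, §24.2], the wave front set of $\partial_\nu v$ over $0<t<T$ lies in the tangential projections of the normal rays from $\operatorname{supp}p$. These covectors have nonzero spatial part, since no reflection is normal. Therefore $P''=\int_{\partial\Omega}\partial_\nu v$ is smooth on $(0,T)$. Differentiating $P(|t|)$ twice gives, as distributions,

$$
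\sum_kb_kb_k(p)\cos\omega_kt=2\delta_0(t)+P''(|t|)\qquad\text{on }(-T,T), \tag{13}
$$

where $\delta_0$ is the Dirac mass.

For each midpoint $\lambda$, Ingham's theorem gives $f_\lambda\in L^2(-T_1/2,T_1/2)$, bounded independently of $\lambda$, whose Fourier transform is $1$ at $\lambda$ and $0$ at every $\pm\omega_k$. Fix $\varphi\in C_c^\infty(-\frac12,\frac12)$ with integral $1$, and put $F_\lambda=f_\lambda*(\varphi e^{i\lambda t})$. Its transform takes the same values at these points, so $\|F_\lambda\|_{L^2}^2\ge1/T$.

Test (13) with the autocorrelation of $F_\lambda$. The left side gives zero. The right side gives $2\|F_\lambda\|_{L^2}^2+o(1)$ as $\lambda\to\infty$, because the convolution of $\varphi e^{i\lambda t}$ with $P''(|t|)\mathbf 1_{|t|\le T-1}$ tends to zero in $L^1$. This contradiction proves Step 1.

*Step 2: every boundary point is an endpoint of a diameter.*

Let $w=\operatorname{diam}\Omega$. The set of endpoints of diameters is closed and nonempty, and a diameter is normal at both ends. Fix such an endpoint $x_0$ and an integer $j>T/w$, and put $M=j!$.

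For $x$ in a small connected neighborhood of $x_0$, the first $M$ chords of the normal ray depend smoothly on $x$, and the first $j$ have total length greater than $T$. By Step 1, one of the first $j$ reflections is normal. The ray then retraces itself, so its $M$th reflection is normal too.

By the first variation formula, the total length of the first $M$ chords has zero differential in $x$. It therefore equals $Mw$, and every chord is a diameter. The set of endpoints is thus open, and so it equals $\partial\Omega$.

It follows that the width is $w$ in every direction. Each boundary point also lies on a sphere of radius $w$ enclosing $\Omega$, so its principal curvatures are at least $1/w$. $\square$

### 5.2 Splitting of the Visible Frequencies

Rescale so that the width is $2$, and put $d=n-1$. We parametrize $\partial\Omega$ by its normal $\xi\in S^d$. Let $\nabla$ be the round connection, $h$ the support function, and $Jf(\xi)=f(-\xi)$. Then $h+Jh=2$. Define

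$$
R^+=\nabla^2h+hI,\qquad R^-=2I-R^+,\qquad \kappa^\pm=(R^\pm)^{-1},
$$

$$
\ell^\pm=\log\det R^\pm,\qquad \psi^\pm=e^{\ell^\pm/2},\qquad q=\log(\psi^+/\psi^-),\qquad \mathcal T=\nabla R^+ .
$$

The eigenvalues of $R^+$ and $R^-$ are the principal radii at the two ends of a diameter. The surface measure is $(\psi^+)^2d\xi$. Also $J\psi^+=\psi^-$, so $q$ is odd.

We use three standard properties of support functions. The tensor $\mathcal T$ is totally symmetric. The cofactor tensors $(\psi^\pm)^2\kappa^\pm$ are divergence free. Finally, in an orthonormal frame that diagonalizes $R^+$ at a point,

$$
\nabla_i\nabla_iR^+_{jj}-\nabla_j\nabla_jR^+_{ii}=R_j^+-R_i^+ . \tag{14}
$$

In such a frame, write $\kappa:\nabla^2f=\sum\kappa_i\nabla_i\nabla_if$ and $|\mathcal T|_\kappa^2=\sum\kappa_i\kappa_j\kappa_k\mathcal T_{ijk}^2$. Define operators $L^\pm$ by

$$
\begin{aligned}
L^\pm(\psi^\pm f)&=\psi^\pm\big(-\kappa^\pm:\nabla^2f+V^\pm f\big),\\
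V^\pm&=-\tfrac14\kappa^\pm:\nabla^2\ell^\pm+\tfrac1{12}|\mathcal T|^2_{\kappa^\pm}+\tfrac{d-2}4\operatorname{tr}\kappa^\pm .
\end{aligned} \tag{15}
$$

They are symmetric on $L^2(S^d)$, and $L^-=JL^+J$. Hence $L=L^++L^-$ is a self-adjoint elliptic operator that commutes with $J$.

**Lemma 4.** *There are constants $\mu_e\le\mu_o$ such that*

$$
L(\psi^++\psi^-)=\mu_e(\psi^++\psi^-),\qquad L(\psi^+-\psi^-)=\mu_o(\psi^+-\psi^-). \tag{16}
$$

**Proof.** *Step 1: boundary values of superposed plane waves.* For smooth $p$ on $S^d$, the function

$$
u(x)=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int_{S^d}e^{i\lambda(x\cdot\eta-h(\eta)+1)}p(\eta)\,d\eta
$$

solves $\Delta u+\lambda^2u=0$. Let $x$ be the boundary point with normal $\xi$, and put $\lambda_0=\lambda-d\pi/4$. We claim that, uniformly in $\xi$,

$$
\begin{aligned}
\psi^+u&=e^{i\lambda_0}\Big(1+\frac{iL^+}{2\lambda}\Big)p+e^{-i\lambda_0}\Big(1-\frac{iL^+}{2\lambda}\Big)Jp+O(\lambda^{-2}),\\
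\psi^+\partial_\nu u&=i\lambda\big(e^{i\lambda_0}p-e^{-i\lambda_0}Jp\big)+O(1).
\end{aligned} \tag{17}
$$

The phase is stationary at $\eta$ exactly when $x$ lies on the diameter with direction $\eta$. Thus $\eta=\pm\xi$. The phase is odd in $\eta$, so it suffices to compute the contribution of $\eta=\xi$. We drop the superscript $+$ for this computation.

Use the coordinates $\eta=(\xi+y)/\sqrt{1+|y|^2}$ with $y\perp\xi$. The Christoffel symbols vanish at $y=0$, and $d\eta=(1+|y|^2)^{-(d+1)/2}dy$. Extending $h$ homogeneously, the phase is $1-\Psi$, where

$$
\Psi=\frac{W}{\sqrt{1+|y|^2}},\qquad W(y)=h(\xi+y)-x\cdot(\xi+y).
$$

At $y=0$, both $W$ and $\Psi$ have Hessian $R$ and third derivative $\mathcal T$. For an amplitude $A$, stationary phase [19, §7.7] gives the contribution $e^{i\lambda_0}\psi^{-1}\big(A+\frac i{2\lambda}\mathcal BA+O(\lambda^{-2})\big)$, with

$$
\mathcal BA=-\kappa:D^2A+\kappa(d\ell,dA)+\Big[\tfrac14\sum_{i,j}\kappa_i\kappa_j\Psi_{iijj}-\tfrac16|\mathcal T|_\kappa^2-\tfrac14\kappa(d\ell,d\ell)\Big]A .
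$$

Since $\ell=\log\det D^2W+\frac{d+2}2\log(1+|y|^2)$, we have

$$
\sum\kappa_i\kappa_j\Psi_{iijj}=\sum\kappa_i\kappa_jW_{iijj}-2(d+2)\operatorname{tr}\kappa=\kappa:\nabla^2\ell+|\mathcal T|_\kappa^2-3(d+2)\operatorname{tr}\kappa .
$$

Write $p=\psi f$ and substitute $A=e^{\ell/2}f\,(1+|y|^2)^{-(d+1)/2}$. All terms containing $d\ell$ cancel, leaving $\mathcal BA=\psi(-\kappa:\nabla^2f+Vf)$. This proves the first line of (17). For the second, the amplitude acquires the factor $i\lambda\,\xi\cdot\eta$.

*Step 2: approximate eigenfunctions.* Let $f$ be real, with $Lf=\mu f$, $Jf=\epsilon f$ for $\epsilon\in\{1,-1\}$, and $\langle f,\psi^+\rangle\ne0$. Put $f_1=\frac12(L^+-L^-)f$. Then $L^+f=\frac\mu2f+f_1$ and $Jf_1=-\epsilon f_1$. With $p=f-\frac i{2\lambda}f_1$, formula (17) becomes

$$
\psi^+u=\big(e^{i(\lambda_0+\mu/(4\lambda))}+\epsilon e^{-i(\lambda_0+\mu/(4\lambda))}\big)f+O(\lambda^{-2}).
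$$

For large integers $j$, choose

$$
\lambda=s_j-\frac\mu{4s_j},\qquad s_j=\pi\Big(j+\frac{d+1+\epsilon}4\Big). \tag{18}
$$

Then $u|_{\partial\Omega}=O(\lambda^{-2})$, whereas $\lambda^{-1}|\int_{\partial\Omega}\partial_\nu u|\to2|\langle f,\psi^+\rangle|>0$.

*Step 3: location of visible frequencies.* Let $\delta_\lambda$ be the distance from $\lambda$ to $\{\omega_k\}$. If $\delta_\lambda>0$, Green's formula and $1=\sum m_k\phi_k$ give

$$
\frac1\lambda\int_{\partial\Omega}\partial_\nu u=-\lambda\int_\Omega u=-\sum_k\frac{\lambda\,b_k\,b_k(u|_{\partial\Omega})}{\omega_k^2-\lambda^2}.
$$

Summing (3) over unit intervals bounds the right side by $C\lambda^{-2}(\delta_\lambda^{-1}+\log\lambda)$. Therefore $\delta_\lambda=O(\lambda^{-2})$.

Suppose that two such eigenfunctions have the same parity and eigenvalues $\mu\ne\mu'$. By (18), there are visible frequencies at distance $|\mu-\mu'|/(4s_j)+O(j^{-2})$ from each other. This distance is positive for large $j$ and tends to zero, contradicting (d).

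Hence the even and odd parts of $\psi^+$ each lie in one eigenspace of $L$. The even part is positive, so $\mu_e$ is the lowest eigenvalue. If the odd part vanishes, we set $\mu_o=\mu_e$. $\square$

### 5.3 A Scalar Curvature Identity

Define the function

$$
\Sigma=\frac{L\psi^+}{\psi^+}+\frac{L\psi^-}{\psi^-}.
$$

Equations (16) give

$$
\Sigma=\mu_e+\mu_o-(\mu_o-\mu_e)\cosh q. \tag{19}
$$

We next compute $\Sigma$ geometrically. Put $q_i=\frac12\log(R_i^+/R_i^-)$ and $\chi_i=\cosh q_i$. Then

$$
q=\sum q_i,\qquad \kappa_i^\pm=\tfrac12(1+e^{\mp2q_i}),\qquad \kappa_i^++\kappa_i^-=2\kappa_i^+\kappa_i^-=2\chi_i^2 .
$$

It follows that

$$
\mathcal H:=\operatorname{tr}\kappa^+\operatorname{tr}\kappa^-=d\sum_i\chi_i^2+\sum_{i<j}\sinh^2(q_i-q_j). \tag{20}
$$

Equip $S^d$ with the Riemannian metric

$$
g(X,Y)=\tfrac12\langle R^+X,R^-Y\rangle ,
$$

whose inverse is $\kappa^++\kappa^-$.

**Lemma 5.** *The function $\Sigma$ and the scalar curvature of $g$ satisfy*

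$$
\Sigma=\tfrac16|\mathcal T|_g^2-|dq|_g^2+\mathcal H-2\sum\chi_i^2, \tag{21}
$$

$$
\operatorname{Scal}_g=\Sigma+\tfrac1{12}|\mathcal T|_g^2+\mathcal H. \tag{22}
$$

**Proof.** By (15),

$$
\frac{L\psi^\pm}{\psi^\pm}=V^++V^--e^{\mp q}\,\kappa^\mp:\nabla^2e^{\pm q}. \tag{23}
$$

Adding these equations and using $q=(\ell^+-\ell^-)/2$ gives

$$
\Sigma=-\tfrac12\big(\kappa^-:\nabla^2\ell^++\kappa^+:\nabla^2\ell^-\big)+\tfrac16\big(|\mathcal T|^2_{\kappa^+}+|\mathcal T|^2_{\kappa^-}\big)+(d-2)\sum\chi_i^2-|dq|_g^2 .
$$

By (14), the first bracket equals

$$
\sum_{i,j}\kappa_i^-\kappa_j^+(R_j^+-R_i^+)-\sum_{i,j,k}\big(\kappa_i^-\kappa_j^+\kappa_k^++\kappa_i^+\kappa_j^-\kappa_k^-\big)\mathcal T_{ijk}^2 .
$$

Since $R_j^+-R_i^+=R_j^++R_i^--2$, the first sum is $2d\sum\chi_i^2-2\mathcal H$. By the symmetry of $\mathcal T$, the terms of $\Sigma$ containing $\mathcal T_{ijk}^2$ combine to $\frac16|\mathcal T|^2_{\kappa^++\kappa^-}$. This proves (21).

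For (22) we use conjugate connections, a standard tool of affine differential geometry [20]. Put $D_X^\pm Y=\kappa^\pm\nabla_X(R^\pm Y)$. Both connections are torsion free, and

$$
X\,g(Y,Z)=g(D_X^+Y,Z)+g(Y,D_X^-Z).
$$

Their average is therefore the Levi-Civita connection of $g$. Their half-difference $\mathcal C$ satisfies $g(\mathcal C_XY,Z)=\frac12\mathcal T(X,Y,Z)$ and $\operatorname{tr}\mathcal C_X=dq(X)$. The curvature tensors are related by

$$
\operatorname{Rm}^g(X,Y)=\tfrac12(\operatorname{Rm}^++\operatorname{Rm}^-)(X,Y)-[\mathcal C_X,\mathcal C_Y].
$$

Here $\operatorname{Rm}^\pm(X,Y)$ is the round curvature conjugated by $R^\pm$. The first term thus contributes $\kappa_i^+\kappa_j^-+\kappa_i^-\kappa_j^+$ to the sectional curvature of the principal plane $(i,j)$. The commutator contributes $\frac14|\mathcal T|_g^2-|dq|_g^2$ to the scalar curvature. Hence

$$
\operatorname{Scal}_g=\tfrac14|\mathcal T|_g^2-|dq|_g^2+2\mathcal H-2\sum\chi_i^2 .
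$$

Subtracting (21) proves (22). $\square$

The identity map from $(S^d,g)$ to the unit sphere has singular values $\sqrt2\chi_i$. The next lemma is Llarull's argument [12], with these singular values retained.

**Lemma 6.** *Let $d\ge2$. If $\operatorname{Scal}_g\ge2\sum_{i\ne j}\chi_i\chi_j$ everywhere, then equality holds everywhere.*

**Proof.** For $d=2$, both sides have integral $8\pi$ with respect to $dV_g$, by the Gauss–Bonnet theorem and $2\chi_1\chi_2\,dV_g=d\xi$.

In general we use the following index-theoretic fact, established in [12] for even $d$ and by spectral flow in [21] for odd $d$. For any metric $g$ on $S^d$, there is a Hermitian bundle with connection such that:

- its curvature has norm at most $\frac12$ on every pair of vectors orthonormal for the round metric;
- the Dirac operator of $g$, twisted by this bundle, has a nonzero harmonic spinor $\Phi$.

The bundle is the spinor bundle of the round sphere. For odd $d$, its connection is modified by $s$ times Clifford multiplication, for some $|s|\le\frac12$.

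In a principal frame, the twisting term in the Lichnerowicz formula has norm at most $\sum_{i<j}\chi_i\chi_j$. Therefore

$$
0\ge\int\Big[|\nabla\Phi|^2+\tfrac14\Big(\operatorname{Scal}_g-2\sum_{i\ne j}\chi_i\chi_j\Big)|\Phi|^2\Big]dV_g .
$$

Thus $\Phi$ is parallel and nowhere zero, and the claim follows. $\square$

### 5.4 Completion of the Proof of Theorem 2

**The case $n\ge3$.** Let $\xi_0$ be a maximum point of $q$. Since $q$ is odd, $\xi_0$ also maximizes $|q|$. By (19) and $\mu_e\le\mu_o$, it minimizes $\Sigma$. At $\xi_0$ we have $dq=0$, so (20), (21) and Jensen's inequality give, at every point,

$$
\Sigma\ge\Sigma(\xi_0)\ge(d-2)\sum\chi_i(\xi_0)^2\ge d(d-2)\cosh^2(q/d).
$$

Insert this bound into (22) and use (20). Expanding the hyperbolic cosines in exponentials yields

$$
\begin{aligned}
\operatorname{Scal}_g-2\sum_{i\ne j}\chi_i\chi_j
&\ge(d+2)\sum\chi_i^2+d(d-2)\cosh^2\frac qd-2\Big(\sum\chi_i\Big)^2+\sum_{i<j}\sinh^2(q_i-q_j)\\
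&=\tfrac14\mathcal K\big((e^{q_i})_i\big)+\tfrac14\mathcal K\big((e^{-q_i})_i\big)+\sum_{i<j}\big(\cosh(q_i-q_j)-1\big)^2 .
\end{aligned} \tag{24}
$$

Here, for positive $x_1,\dots,x_d$ with geometric mean $\Gamma$,

$$
\mathcal K(x)=2\mathcal V-(d-2)\Big(\sum x_i^2-d\,\Gamma^2\Big),\qquad \mathcal V=\sum_{i<j}(x_i-x_j)^2 .
$$

Kober's inequality [22] states that $\sum x_i^2-d\,\Gamma^2\le\mathcal V$. Hence $\mathcal K\ge(4-d)\mathcal V\ge0$ for $d=2,3,4$, that is, for $n=3,4,5$.

For $n\ge6$, apply (12) at both ends of a diameter. This gives $e^{q_i-q_j}\le\frac{d+2}{d-2}$ for all $i,j$. The Cartwright–Field inequality [23] states that the arithmetic mean $\bar x$ satisfies $\bar x-\Gamma\le\mathcal V/(2d^2x_{\min})$. For both vectors in (24), it follows that

$$
\sum x_i^2-d\,\Gamma^2=\frac{\mathcal V}d+d(\bar x^2-\Gamma^2)\le\frac{\mathcal V}d\Big(1+\frac{\bar x}{x_{\min}}\Big)\le\frac{2\mathcal V}{d-2}.
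$$

Again $\mathcal K\ge0$.

In either case, Lemma 6 shows that the left side of (24) vanishes identically. The last sum then forces $q_1=\dots=q_d$ everywhere. Every point of $\partial\Omega$ is umbilic, so $\Omega$ is a ball.

**The case $n=2$.** Put $Z=\sinh q$ and $\mu=\mu_o-\mu_e$, and let primes denote derivatives in the normal angle. Equations (19) and (21) give the first relation below. The difference of the two equations (23), together with (16), gives the second:

$$
-\tfrac23Z'^2-(1+Z^2)=\mu_e+\mu_o-\mu\sqrt{1+Z^2},\qquad Z''=-\frac{\mu Z}{2\sqrt{1+Z^2}} .
$$

On an interval where $Z'\ne0$, differentiating the first relation and using the second gives

$$
Z\big(5\mu-6\sqrt{1+Z^2}\big)=0.
$$

This allows only finitely many values of $Z$, so no such interval exists. Thus $q$ is constant, and it is zero because it is odd. Hence $R^+=1$ and $\Omega$ is a disk.

This proves (d)$\Rightarrow$(a). The last assertion of Theorem 2 follows from (b)$\Rightarrow$(c)$\Rightarrow$(d) and Lemma 3, none of which uses (12) or a bound on $n$. $\square$

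## 6. Examples

For a ball of radius $D$ in $\mathbb R^3$, with the output normalized to the spatial mean,

$$
\mathcal G(s)=\frac{3(sD\coth sD-1)}{(sD)^2},\qquad S(t)=\frac{a\,\omega^2D^2\sin\omega t}{3(1-\omega D\cot\omega D)} .
$$

The visible frequencies are $k\pi/D$, and (5) reads $\tan\omega D\ne\omega D$. For small $K$, the controller (6) converges exponentially.

A nonspherical ellipsoid does not have constant width. In every dimension, and however small its eccentricity, it admits no convergence rate.

Finally, take the body in $\mathbb R^3$ with support function $h(\xi)=1+\varepsilon\xi_1\xi_2\xi_3$, for small $\varepsilon\ne0$. It has constant width, and all its normal rays have the same period as those of the unit ball. The controller (6) converges on it by Theorem 1. By Theorem 2, however, its visible frequencies have no uniform gap, and it admits no convergence rate.

## 7. Conclusion

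For quadratic maps, ESC through a uniformly actuated wave PDE with an integral output is possible on every smooth bounded domain. Its speed depends on the shape. Among smooth convex domains in dimensions two to five, balls allow exponential convergence, and all other shapes allow no rate valid for all finite-energy states.

Nonconvex domains are not classified here, nor are bodies of constant width in dimensions $n\ge6$ that violate (12). Theorem 2 also leaves open which rates can be achieved, in the same norm, from smoother initial states.
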